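# Weakly Convex Equality Constraints: A Quasi-Polynomial Algorithm for Square Systems and the Exponential Price of Free Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A full-rank condition on the constraint subgradients makes non-smooth weakly convex *inequality* constraints tractable. We determine what the same condition gives for *equality* constraints. With $d$ variables, $m$ equations and condition number $\kappa$, the answer is governed by $k=d-m$. We give a randomized homotopy method that uses only noisy function values and finds an approximately feasible point with $(d\kappa)^{O(k+\log d)}$ samples, times factors that depend on the accuracy and the initial residual. Thus **well-conditioned square systems of non-smooth weakly convex equations can be solved in quasi-polynomial time**, without any monotonicity. The same method finds a nearly $\epsilon$-KKT solution with $(d/\epsilon)^{O(k+\log d)}$ samples. We also prove lower bounds $\kappa^{\Omega(k)}$ and $\epsilon^{-\Omega(k)}$ for all randomized algorithms, so **both exponents are optimal up to a constant factor when $k\ge\log d$**. The main tool is a quantitative Sard theorem: over a random value, the number of non-smooth directions halves each time the scale shrinks by a polynomial factor.

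## 1 Introduction

We study the equality constrained problem

$$
\min_{x\in\mathbb R^d}F(x)\qquad\text{s.t.}\quad h_i(x)=0,\quad i=1,\dots,m, \tag{1}
$$

where $F$ and the $h_i$ are Lipschitz, weakly convex, possibly non-smooth, and observed with noise. Write $H=(h_1,\dots,h_m)$ and $k=d-m\ge0$. When $k=0$, the task is to solve a square system of non-smooth equations. Complementarity problems, Bellman equations and the inversion of ReLU networks can all be written in this form.

For inequality constraints, dimension-free complexity bounds are known. Yang et al. (2026) showed that a hinge penalty finds a nearly $\epsilon$-KKT solution with $O(\epsilon^{-6})$ samples. It suffices that the constraint subgradients have full rank at violating points, a condition they call FRVP.

The corresponding rates for equality constraints require smoothness. Yang et al. point to this gap when they explain why slack variables do not solve their problem. Yet full rank is the classical hypothesis under which non-smooth equations have solutions (Clarke, 1976; Pourciau, 1982). We therefore ask:

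> *Does the full-rank condition make weakly convex equality constraints tractable, as it does inequality constraints?*

The answer is yes, up to a quasi-polynomial factor, for square and nearly square systems. It is no for highly underdetermined ones. In the worst case, two equations in $d$ unknowns are exponentially harder than $d$ equations.

**Table 1.** Comparison of complexity bounds. WC means weakly convex and possibly non-smooth. The feasibility rows show only the dependence on $d$, $k$ and $\kappa$.

| Reference | Constraints | Class | Goal | Complexity |
|---|---|---|---|---|
| Alacaoglu & Wright (2024); Li et al. (2024) | $H=0$ | smooth | $\epsilon$-KKT | $\tilde O(\epsilon^{-5})$ |
| Yang et al. (2026) | $H\le0$ | WC | nearly $\epsilon$-KKT | $O(\epsilon^{-6})$ |
| Chen et al. (2025) | $H\le0$ | WC | nearly $\epsilon$-KKT | $\tilde O(\epsilon^{-5})$ |
| Local grid search | $H=0$ | WC | feasibility | $(d\kappa)^{O(d)}$ |
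| **Theorem 5.3** | $H=0$ | WC | feasibility | $(d\kappa)^{O(k+\log d)}$ |
| **Theorem 5.5(a)** | $H=0$ | convex | feasibility | $\kappa^{\Omega(k)}$ |
| **Theorem 5.4** | $H=0$ | WC | nearly $\epsilon$-KKT | $(d/\epsilon)^{O(k+\log d)}$ |
| **Theorem 5.5(b)** | $H=0$ | convex | nearly $\epsilon$-KKT | $\epsilon^{-\Omega(k)}$ |

Our contributions are the following.

- We prove a Sard-type theorem for weakly convex maps. Its constants are exponential only in $k$ and in the number of locally non-smooth directions, so it can be iterated.
- We design a random search that tracks a random multiscale path of right-hand sides. To our knowledge, it gives the first global bound that is subexponential in $d$ for square weakly convex systems under a pointwise rank condition.
- We prove lower bounds exponential in $k$. Two convex equations suffice for feasibility, and one suffices for KKT solutions.

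## 2 Related Work

Ma et al. (2020), Boob et al. (2023), Liu & Xu (2025), Yang et al. (2026) and Chen et al. (2025) treat stochastic weakly convex inequalities. Their arguments use the fact that nonnegative combinations of the constraints are weakly convex. Multipliers of equalities have no sign, so this fails for (1). For smooth equations, Nesterov (2007) gives global bounds that depend on the Lipschitz constant of the Jacobian. Zuo et al. (2026) treat equality constraints together with a non-smooth regularizer.

For non-smooth equations, semismooth Newton methods converge locally (Qi & Sun, 1993). Path-following and path-search methods converge globally (Katzenelson, 1965; Ralph, 1994), but those analyses give no subexponential bound. Avoiding singularities by following a random path is the idea behind probability-one homotopies (Chow et al., 1978). Attias et al. (2025) quantify such a method for general fixed-point problems, with a bound exponential in the dimension.

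The set on which the subdifferential of a convex function has dimension at least $j$ has codimension at least $j$ (Alberti et al., 1992). Carlier et al. (2024) give a quantitative estimate in codimension one. Our Lemma 4.2 is a version for all codimensions with polynomial dependence on $d$, and it uses the change of variables of Minty (1962). Quantitative Sard theorems for smooth maps go back to Yomdin (1983).

Kornowski & Shamir (2022) showed that approaching approximately stationary points of Lipschitz functions takes $\exp(\Omega(d))$ queries. Tian & So (2021) proved related hardness for differences of convex functions. Our lower bound borrows the hidden channel of Kornowski and Shamir. The additional work is to realize it with convex constraints of full rank everywhere, and to obtain the bases $\kappa$ and $1/\epsilon$.

## 3 Notations and Preliminaries

We assume $d\ge2$. Norms are Euclidean, $B(x,r)$ is a closed ball, $\Pi_E$ is the orthogonal projection onto $E$, and $|S|$ is the Lebesgue measure of $S$.

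A function $h$ is $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. Its subdifferential $\partial h$ then equals Clarke's, and $\langle g-g',x-x'\rangle\ge-\rho\|x-x'\|^2$ for $g\in\partial h(x)$ and $g'\in\partial h(x')$. We write $\partial_wh(x)$ for the convex hull of all subgradients at points of $B(x,w)$. This set is compact and has a closed graph in $x$.

**Assumption 3.1.** $F,h_1,\dots,h_m$ are $L$-Lipschitz and $\rho$-weakly convex on $\mathbb R^d$.

We say that $H$ has *full rank $\sigma$* at $x$ if

$$
\operatorname{dist}\Big(0,\sum_i\lambda_i\partial h_i(x)\Big)\ge\sigma\|\lambda\|\qquad\text{for all }\lambda\in\mathbb R^m. \tag{2}
$$

FRVP is (2) at the violating points. Our feasibility result needs only the following weaker property (see Lemma 4.4).

**Definition 3.2.** $H$ is *$\sigma$-regular* on $\Omega$ if, for every ball $B(x,w)\subset\Omega$ and every unit vector $\lambda$,

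$$
\min_{x'\in B(x,w)}\lambda^\top H(x')\le\lambda^\top H(x)-\sigma w .
$$

We always take $\sigma\le L$ and put $\kappa=L/\sigma$. The next definition is the equality version of the one in Yang et al. (2026). All subgradients in it are taken at one point.

**Definition 3.3.** A point $x$ is a *nearly $\epsilon$-KKT solution* of (1) if there are $\bar x\in B(x,\epsilon)$ and $\lambda\in\mathbb R^m$ with

$$
\|H(\bar x)\|\le\epsilon,\qquad \operatorname{dist}\Big(0,\partial F(\bar x)+\sum_i\lambda_i\partial h_i(\bar x)\Big)\le\epsilon .
$$

## 4 A Dimension-Halving Method and Theory

In this section we use the normalization

$$
L=1,\qquad \rho\le1,\qquad P=\lceil100d/\sigma\rceil . \tag{3}
$$

Random search is efficient on a ball where $H$ is nonlinear in only a few directions. We show that a random right-hand side leads to such balls.

**Definition 4.1.** The ball $B(x,w)$ is *$j$-flat* if there is a subspace $E$ of codimension at most $j$ such that $\Pi_E\,\partial_wh_i(x)$ has diameter at most $P^{-2}$ for every $i$. Let $S_j(w)$ be the set of $x$ for which $B(x,w)$ is not $j$-flat.

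Every ball is $d$-flat, and every ball inside a $j$-flat ball is $j$-flat. The sets $S_j(w)$ are Borel, by upper semicontinuity of $\partial_wh_i$.

Suppose that $H$ is $\sigma$-regular on a $j$-flat ball $B$. Let $A$ be the Jacobian of $H$ at an interior point of differentiability. Regularity and the non-smooth mean value theorem give

$$
\|A^\top\lambda\|\ge\sigma\|\lambda\|,\qquad
\|H(x+e)-H(x)-Ae\|\le\frac{\sigma}{100d}\|e\| \tag{4}
$$

for all $\lambda$, and for all $e\in E$ with $x,x+e\in B$.

Weak convexity alone makes non-flat balls rare in the domain. The following lemma is proved in Appendix A.

**Lemma 4.2.** Let $Q$ be an axis-parallel cube of side $\alpha\le1$, and let $0<w\le\alpha$. For every integer $j\ge0$,

$$
|S_j(w)\cap Q|\le(P^{10}w/\alpha)^{(j+1)/2}\,|Q| .
$$

A homotopy method controls the value $H(x)$, so we need the corresponding statement in the range. A direct change of variables loses a factor exponential in $d$, because Jacobian determinants can vary that much. On a $2j$-flat ball, the next theorem loses only $P^{O(j+k)}$.

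**Theorem 4.3 (dimension halving).** Let $R\le1$. Suppose that $B(c,R)$ is $2j$-flat and that $H$ is $\sigma$-regular on it. Let $Y\sim N(y_0,r^2I_m)$, where $\|y_0-H(c)\|\le R$ and $P^{-4}R\le r\le R$. Then, for $w=P^{-50}R$,

$$
\Pr\Big[\exists\,x\in S_j(w)\cap B(c,R/2):\ \|H(x)-Y\|\le w\Big]\le P^{50k-4j}.
$$

*Proof.* **Step 1: nearly linear slices.** Take $E$ and $A$ as in (4). Put

$$
W=(AE^\perp)^\perp,\qquad E'=A^\top W,\qquad U=(E')^\perp,\qquad b=\dim W^\perp\le2j .
$$

Then $E'\subset E$, $\dim E'=\dim W=m-b$, and $\dim U=k+b$. The map $A'=\Pi_WA:E'\to W$ is the adjoint of $A^\top:W\to E'$, so its singular values are at least $\sigma$. Volumes and determinants in dimension zero are taken to be one.

Write $x=(z,e)\in U\times E'$. On each slice of $B(c,R)$ define $G_z(e)=\Pi_WH(z,e)$. By (4), $G_z-A'$ is $\sigma/(100d)$-Lipschitz. This has three consequences.

- $G_z$ is injective.
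- Almost everywhere, $|\det DG_z|$ is within a factor two of $|\det A'|$.
- If the slice contains $B(e,t)$, then $G_z(B(e,t))\supset B(G_z(e),\sigma t/2)$. This follows by applying the contraction principle to $e'\mapsto e'-A'^{-1}(G_z(e')-y)$.

**Step 2: a bad point is seen on many slices.** Let $S'=S_j(Pw)\cap B(c,2R/3)$. For $z'\in U$, let $\mathcal A(z')$ be the event that there is $e'$ with

$$
(z',e')\in S',\qquad G_{z'}(e')=\Pi_WY,\qquad \|H(z',e')-Y\|\le Pw .
$$

Suppose that $x=(z,e)$ witnesses the event in the theorem, and let $\|z'-z\|\le w$. Then $\|H(z',e)-Y\|\le2\sqrt d\,w$. Step 1 gives $e'$ within $4\sqrt d\,w/\sigma$ of $e$ with $G_{z'}(e')=\Pi_WY$.

The point $x'=(z',e')$ is within $5\sqrt d\,w/\sigma$ of $x$. Hence $B(x',Pw)\supset B(x,w)$, so $x'\in S'$. Also $\|H(x')-Y\|\le w+5dw/\sigma\le Pw$.

Thus $\mathcal A(z')$ holds on a whole ball of radius $w$ in $U$. Let $v_U$ be the volume of the unit ball of $U$. The probability $\pi$ in the theorem satisfies

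$$
\pi\,v_Uw^{k+b}\le\int_U\Pr[\mathcal A(z')]\,dz' . \tag{5}
$$

**Step 3: change of variables on each slice.** Let $\varphi$ be the density of $\Pi_WY$. Define a measure on $B(c,R)$ by

$$
\mu(dx)=|\det A'|\,\varphi(\Pi_WH(x))\,dx .
$$

Given $z'$ and $\Pi_WY$, there is at most one candidate $e'$. The component $\Pi_{W^\perp}Y$ is an independent Gaussian. It falls within $Pw$ of a given point with probability at most $(Pw/r)^b$. Changing variables by $G_{z'}$ on each slice gives

$$
\int_U\Pr[\mathcal A(z')]\,dz'\le2(Pw/r)^b\mu(S'),\qquad
\mu(B(c,R))\le2v_UR^{k+b}. \tag{6}
$$

**Step 4: $\mu$ is locally uniform.** Tile $\mathbb R^d$ by axis-parallel cubes of side $P^{-10}R$. Those meeting $S'$ lie in $B(c,R)$, where $\|H-y_0\|\le2\sqrt d\,R$. On such a cube, the logarithm of the density of $\mu$ varies by at most

$$
2\sqrt d\,R\cdot dP^{-10}R/r^2\le\log2 .
$$

Lemma 4.2, applied to each cube with radius $Pw$, gives

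$$
\mu(S')\le2P^{-29(j+1)/2}\mu(B(c,R)).
$$

Combining this with (5) and (6), and using $PR/r\le P^5$ and $b\le2j$,

$$
\pi\le8\,(PR/r)^b(R/w)^kP^{-29(j+1)/2}\le P^{50k-4j}. \qquad\blacksquare
$$

**Remark.** The flatness tolerance $P^{-2}$ is the same in the hypothesis and the conclusion. So $O(\log d)$ applications reduce the number of nonlinear directions from $d$ to $O(k+\log d)$, while the scale shrinks only to $P^{-O(\log d)}$.

### 4.1 Sufficient conditions for regularity

**Lemma 4.4.** $H$ is $\sigma$-regular on $\Omega$ in each of the following cases.

1. Condition (2) holds at every point of $\Omega$.
2. $m=d$ and $\|H(x)-H(x')\|\ge\sigma\|x-x'\|$ for all $x,x'\in\mathbb R^d$.

The proof is in Appendix A and does not use (3). The second case covers bi-Lipschitz maps even when their Clarke Jacobians contain singular matrices.

### 4.2 Issue with the exact penalty

The analogue of the hinge penalty for (1) is $F+\beta\sum_i|h_i|$. It need not be weakly convex. For example, $h(x)=x_1+|x_2|$ has full rank everywhere, but $|h|$ has a concave kink along $\{x_1<0,\ x_2=0\}$.

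Smoothing $H$ does not repair this. Condition (2) concerns subgradients at one point and need not survive averaging over a ball. Theorem 5.5 shows that no reformulation based on local queries can give a dimension-free rate.

## 5 Stochastic Algorithms

**Assumption 5.1.** A query at $x$ returns, from a fresh independent sample, unbiased estimates of $F(x),h_1(x),\dots,h_m(x)$, each of variance at most $\sigma_h^2$.

We need neither subgradients nor any continuity of the sampled functions.

The basic step moves $H$ to a prescribed nearby value. We describe it under (3), on the unit ball. Set

$$
\begin{gathered}
J=\lceil\log_2(2d)\rceil,\qquad a=P^{-3},\qquad R_\ell=P^{-50(\ell+1)},\qquad r_\ell=P^{-3}R_\ell,\\
\delta=r_{J+1},\qquad \tau=P\delta,\qquad \eta=\delta/P,\qquad \nu=\eta/P,\qquad T=P^{50k+210J}.
\end{gathered}
$$

A *truncated Gaussian* in $\mathbb R^n$ is a standard Gaussian conditioned to have norm at most $4\sqrt n$. For $1\le\ell\le J$ and $i\ge1$, let $4\sqrt m\,\zeta_{\ell,i}$ be independent truncated Gaussians in $\mathbb R^m$, and let $\zeta_{\ell,0}=0$. Let $Z_\ell$ be the piecewise linear function with $Z_\ell(i)=\zeta_{\ell,i}$. The path from an initial value $u_0$ toward a target $y^*$ is

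$$
y(s)=u_0+\frac sa(y^*-u_0)+\sum_{\ell=1}^Jr_\ell Z_\ell(s/r_\ell),\qquad0\le s\le a. \tag{7}
$$

Each scale in (7) supplies fresh randomness for one halving of the dimension.

> **Algorithm 1: multiscale homotopy with random search**
>
> 1. Draw $x$ uniformly from $[0,P^{-4}]^d$. Set $u=u_0=\hat H(x)$ and $s=0$.
> 2. Repeat at most $T$ times, stopping when $s=a$:
>    - If $\|u-y(s)\|\le\tau$, set $s\leftarrow s+\delta$.
>    - Otherwise draw a truncated Gaussian $\xi\in\mathbb R^d$ and compute $u'=\hat H(x+\eta\xi)$. If $\|u'-y(s)\|\le\|u-y(s)\|-\sigma\eta/2$, set $(x,u)\leftarrow(x+\eta\xi,u')$.
> 3. Return $x$.

Here $\hat H$ is an estimator of $H$. We call it *$\nu$-accurate* if each answer is a function of the query and a fresh independent seed, and is always within $\nu$ of the true value.

**Theorem 5.2.** Assume (3). Let $H$ be $\sigma$-regular on $B(0,1)$, let $\|y^*-H(0)\|\le a$, and let $\hat H$ be $\nu$-accurate. With probability at least $0.98$, Algorithm 1 returns $x\in B(0,1)$ with $\|H(x)-y^*\|\le a/100$.

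The proof is in Appendix B. Rescaling and restarting Algorithm 1 gives our two main upper bounds, proved in Appendix C. All constants in exponents are absolute.

**Theorem 5.3 (feasibility).** Let Assumptions 3.1 and 5.1 hold. Let $H$ be $\sigma$-regular on $\{H\ne0\}$, which is true under FRVP. Suppose that $\|H(x_0)\|\le D$ and $0<\epsilon\le\min\{D,L^2/\rho\}$, and put

$$
N=2+\rho D/L^2+\log(D/\epsilon).
$$

With probability at least $1-p$, a point with $\|H(x)\|\le\epsilon$ can be found using

$$
(d\kappa)^{O(k+\log d)}\,\Big(1+\frac{\sigma_h^2}{\epsilon^2}\Big)\,N\log^2\frac Np
$$

samples and arithmetic operations.

**Theorem 5.4 (KKT solutions).** Let Assumptions 3.1 and 5.1 hold, let (2) hold everywhere, and let $0<\epsilon\le1$. Suppose that $\|H(x_0)\|\le D$, and that $F\ge F(x_0)-\Delta$ on $\{\|H\|\le\epsilon\}$. Put $\Lambda=\max\{2,L,\rho,1/\sigma,\sigma_h,D,\Delta\}$. With probability at least $1-p$, a nearly $\epsilon$-KKT solution can be found using

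$$
(d\Lambda/\epsilon)^{O(k+\log d)}\log^2(2/p)
$$

samples and arithmetic operations.

The exponential dependence on $k$ is unavoidable, even with a much stronger oracle. A *local query* returns the exact germs of all the functions at the query point, and hence their values and all available derivatives.

**Theorem 5.5 (lower bounds).** There is an absolute constant $c>0$ such that the following hold for every randomized algorithm.

**(a)** Let $m\ge2$, $k\ge3$ and $\kappa\ge1/c$. Suppose the algorithm makes at most $(c\kappa)^{(k-2)/6}$ local queries. Then there are convex, 1-Lipschitz, $C^\infty$ functions $h_i$, with full rank $1/\kappa$ everywhere and $\|H(0)\|=1$, for which its output satisfies $\|H(x)\|\ge0.9$ with probability at least $2/3$.

**(b)** Let $m\ge1$, $k\ge4$ and $\epsilon\le c$. Suppose the algorithm makes at most $(c/\epsilon)^{(k-3)/6}$ local queries. Then there are convex 1-Lipschitz functions $F,h_i$, with full rank $1/\sqrt2$ everywhere, $H(0)=0$ and $\Delta\le1$ for $x_0=0$, for which its output is not a nearly $\epsilon$-KKT solution with probability at least $2/3$.

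The proof is in Appendix D.

**Remark.** Suppose that $k\ge\max\{4,\log d\}$ and that the remaining parameters are constants. Feasibility with $m\ge2$ then has complexity $\kappa^{\Theta(d-m)}$ for $\kappa\ge\max\{d,c^{-2}\}$. Finding a nearly $\epsilon$-KKT solution has complexity $\epsilon^{-\Theta(d-m)}$ for $\epsilon\le\min\{1/d,c^2\}$.

## 6 Applications in Machine Learning

### 6.1 Inverting bi-Lipschitz ReLU networks

**Corollary 6.1.** Let $G=G^+-G^-:\mathbb R^d\to\mathbb R^d$, where all components of $G^\pm$ are convex and $L$-Lipschitz. Suppose that $\|G(x)-G(x')\|\ge\sigma\|x-x'\|$ for all $x,x'$, with $\sigma\le L$. Given $\|G(x_0)-y\|\le D$ and $\epsilon\le D/2$, a point with $\|G(x)-y\|\le\epsilon$ can be found with probability $0.99$ using

$$
(dL/\sigma)^{O(\log d)}\,\tilde O(\log(D/\epsilon))
$$

evaluations of $G^\pm$.

*Proof.* Consider the square system $H(x,z)=(G^+(x)-y-Lz,\ G^-(x)-Lz)$. Its components are convex and $\sqrt2L$-Lipschitz. The differences between two points satisfy

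$$
\|\Delta x\|\le\sqrt2\,\|\Delta H\|/\sigma,\qquad \|\Delta z\|\le\sqrt d\,\|\Delta x\|+\|\Delta H\|/L .
$$

By Lemma 4.4, $H$ is $\sigma/(4\sqrt d)$-regular. Apply Theorem 5.3 with $\rho=0$ from $(x_0,G^-(x_0)/L)$, and use $\|G(x)-y\|\le\sqrt2\|H(x,z)\|$. ∎

Consider a ReLU network with $n$ affine layers whose weight rows have $\ell_1$-norm at most $W$. The identity $[f-g]_+=\max\{f,g\}-g$ computes such a decomposition layer by layer, with $L\le W^n$. So the corollary gives quasi-polynomial inversion at polylogarithmic depth whenever the width, $W$ and $1/\sigma$ are polynomial in $d$. The individual layers need not be invertible.

### 6.2 Exact requirements together with inequality constraints

Suppose that (1) also has Lipschitz weakly convex constraints $g_l\le0$ for $l=1,\dots,n$. Apply Theorem 5.4 with the hinge-penalized objective $F+\frac\beta n\sum_lg_l^+$, where $g_l^+=\max\{g_l,0\}$. The proof uses only accurate value estimates, and these are obtained by averaging samples before taking positive parts.

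Assume that at each point violating an inequality,

$$
\operatorname{dist}\Big(0,\frac1n\sum_l\partial g_l^+(x)+\sum_i\lambda_i\partial h_i(x)\Big)\ge\delta_0\qquad\text{for all }\lambda .
$$

If $\beta\delta_0>L+\epsilon$, no such point can serve as $\bar x$ in Definition 3.3. Hence $\bar x$ satisfies all the inequalities exactly. This is the argument of Yang et al. (2026, Theorem 4.2), which thus carries over to mixed constraints.

## 7 Conclusion and Discussion

Under the full-rank condition, the complexity of weakly convex equality constraints is exponential in the number of free variables and otherwise quasi-polynomial.

The results have three limitations. We do not know whether the $\log d$ term is necessary, so polynomial time for square systems remains open. The constants in our exponents are large, and Algorithm 1 is not meant as a practical solver. Finally, the hard instances have features at exponentially many scales, so Theorem 5.5 concerns oracle complexity and does not address succinctly described inputs.

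We also leave open whether a subexponential bound holds for bi-Lipschitz maps without weak convexity.

## Appendix A. Technical Lemmas

### Proof of Lemma 4.2

We may assume $n:=j+1\le d$, since otherwise $S_j(w)$ is empty. Let $K(x)=\sum_i\partial_wh_i(x)$. This is a convex subset of $B(0,m)$ that contains a translate of each summand.

**Non-flat points have a large coordinate projection.** Let $x\in S_j(w)$. Then $K(x)$ is not within distance $P^{-2}/2$ of any affine subspace of dimension at most $j$. Choosing vertices greedily, we find an $n$-simplex in $K(x)$ of $n$-dimensional volume at least $(P^{-2}/2)^n/n!$. By the Cauchy–Binet formula and $n!\binom dn\le d^n$, some set $I$ of $n$ coordinates satisfies

$$
|\Pi_IK(x)|\ge(2dP^2)^{-n}. \tag{8}
$$

**Large projections are rare.** Take subgradients $g,g'$ of one $h_i$ at points of $B(x,w)$ and $B(x',w)$. Weak convexity gives

$$
\langle g-g',x-x'\rangle\ge-2\|x-x'\|^2-8w^2-4w .
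$$

Passing to convex hulls and summing over $i$,

$$
\langle g-g',x-x'\rangle\ge-2m\|x-x'\|^2-12mw\qquad(g\in K(x),\ g'\in K(x')). \tag{9}
$$

Fix $I$, and fix the coordinates of $x\in Q$ outside $I$. Let $\mathcal G\subset\mathbb R^{2n}$ be the compact set of pairs $(x_I,g_I)$ with $x$ in this slice and $g\in K(x)$. Put $t=\alpha/(4m)$ and apply the volume-preserving map

$$
(x_I,g_I)\mapsto(x_I+tg_I,\ g_I).
$$

The first component of the image lies in a cube of side $3\alpha/2$. If two images have the same first component, the left side of (9) equals $-\|x-x'\|^2/t$. Since $1/t\ge4m$, this gives $\|x-x'\|^2\le6w\alpha$, and so $\|g_I-g_I'\|\le10m\sqrt{w/\alpha}$. By Fubini's theorem,

$$
\int|\Pi_IK(x)|\,dx_I=|\mathcal G|\le\big(15m\alpha\sqrt{w/\alpha}\big)^n .
$$

By Markov's inequality, (8) holds on at most a fraction $(30d^2P^2\sqrt{w/\alpha})^n$ of the slice. Integrate over the slices and sum over the at most $d^n$ choices of $I$. The lemma follows because $30d^3\le P^3$. ∎

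### Proof of Lemma 4.4

In the first case, let $\sigma'<\sigma$ and minimize $\lambda^\top H(z)+\sigma'\|z-x\|$ over $B(x,w)$. At an interior minimizer, Clarke's sum rule would give $\operatorname{dist}(0,\sum_i\lambda_i\partial h_i(z))\le\sigma'$, contrary to (2). So a minimizer $z$ lies on the boundary, and $\lambda^\top H(z)\le\lambda^\top H(x)-\sigma'w$. Let $\sigma'\uparrow\sigma$.

In the second case, the image of $H$ is closed, and it is open by invariance of domain. So $H$ is onto. The point $H^{-1}(H(x)-\sigma w\lambda)$ lies in $B(x,w)$ and has the required value. ∎

### One step of random search

**Lemma A.1.** Suppose that Algorithm 1 makes a proposal from $x$, using a $\nu$-accurate estimator. Suppose that $B(x,4\sqrt d\,\eta)$ is $j$-flat and that $H$ is $\sigma$-regular on it. Then the proposal is accepted with conditional probability at least $P^{-j-1}$.

*Proof.* Write $y=y(s)$ and $\lambda=(u-y)/\|u-y\|$, where $\|u-y\|>\tau$. Regularity gives $v$ with $\|v\|\le1$ and $\lambda^\top H(x+\eta v)\le\lambda^\top H(x)-\sigma\eta$.

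Take $E,A$ as in (4), and put $V=E^\perp$ and $g=\Pi_EA^\top\lambda$. Subscripts denote projections. Consider the event

$$
\|\xi_V-v_V\|\le\frac{\sigma}{10\sqrt d},\qquad\langle g,\xi_E\rangle\le-\|g\|,\qquad\|\xi_E\|^2\le14d .
$$

For a standard Gaussian, each coordinate of $\xi_V$ is within $\sigma/(10d)$ of that of $v_V$ with probability at least $1/P$. Independently, the last two conditions hold with probability at least $0.15-1/14\ge1/P$. The event implies $\|\xi\|\le4\sqrt d$, so its probability is still at least $P^{-j-1}$ after truncation.

On this event $\langle g,\xi_E-v_E\rangle\le0$. Pass from $x+\eta v$ to $x+\eta(v_V+\xi_E)$ using (4), and then to $x+\eta\xi$ using the $\sqrt m$-Lipschitz continuity of $H$. This gives

$$
\lambda^\top\big(H(x+\eta\xi)-H(x)\big)\le-\sigma\eta+\tfrac1{20}\sigma\eta+\tfrac1{10}\sigma\eta .
$$

Since $\nu\le\sigma\eta/100$, we get $\lambda^\top(u'-u)\le-0.8\sigma\eta$ and $\|u'-u\|\le5d\eta$. Finally, $\tau=P^2\eta$ gives

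$$
\|u'-y\|\le\|u-y\|+\lambda^\top(u'-u)+\frac{\|u'-u\|^2}{2\tau}\le\|u-y\|-\frac{\sigma\eta}2 . \qquad\blacksquare
$$

## Appendix B. Proof of Theorem 5.2

We analyze the algorithm without the cap $T$, and show at the end that the cap is unlikely to be reached. Let $x^0$ be the initial point. A *state* is a pair $(x,s)$ that occurs during the run.

**Step 1: deterministic bounds.** We have $\|y^*-u_0\|\le2a$, and each $Z_\ell$ is 2-Lipschitz and bounded by one. So $y(\cdot)$ is Lipschitz with constant $2+2J\le P$.

An increment of $s$ occurs only when $\|u-y(s)\|\le\tau$, and it moves $y$ by at most $\tau$. Every state therefore satisfies

$$
\|u-y(s)\|\le2\tau,\qquad\|H(x)-y(s)\|\le3\tau. \tag{10}
$$

Between a state $(x,s)$ and a later state $(x',s')$, at most $(2\tau+P(s'-s))/(\sigma\eta/2)$ proposals are accepted. Each has length at most $4\sqrt d\,\eta$. Hence

$$
\|x'-x\|\le P^2(s'-s+2\delta). \tag{11}
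$$

In particular, all iterates lie in $B(0,1/2)$, so $H$ is regular on every ball used below. If $s$ reaches $a$, then

$$
\|H(x)-y^*\|\le3\tau+\sum_{\ell=1}^Jr_\ell\le a/100 .
$$

A run has at most $a/\delta=P^{50(J+2)}\le P^{150J}$ increments, and at most $P^{150J+3}$ accepted proposals.

**Step 2: all iterates lie in flat balls.** Put $j_\ell=50(k+J)2^{J-\ell}$. Let $\mathcal E_0$ be the event that $B(x^0,R_0)$ is $0$-flat. By Lemma 4.2, it fails with probability at most $P^{-18}$.

For $1\le\ell\le J$, let $\mathcal E_\ell$ be the event that $\mathcal E_{\ell-1}$ holds and that $B(x,R_{\ell+1})$ is $j_\ell$-flat at every state. On $\mathcal E_{\ell-1}$, the ball $B(x,R_\ell)$ is $2j_\ell$-flat at every state. For $\ell=1$, this holds because $j_0\ge d$.

Suppose that $\mathcal E_{\ell-1}$ holds and $\mathcal E_\ell$ fails. Then some state $(x,s)$ has $x\in S_{j_\ell}(R_{\ell+1})$. We must have $s\ge r_1$, since otherwise (11) gives $B(x,R_{\ell+1})\subset B(x^0,R_0)$.

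Round $s$ down to a multiple $s'$ of $r_{\ell+1}$. Let $i\ge1$ be the integer nearest to $s'/r_\ell$, with ties rounded up, and put $s_-=(i-1)r_\ell$. Let $c$ be the iterate when the path parameter first equals $s_-$. Since $s-s_-\le2r_\ell$, (10) and (11) give

$$
\|x-c\|\le4P^2r_\ell\le R_\ell/2,\qquad
\|H(x)-y(s')\|\le3\tau+Pr_{\ell+1}\le R_{\ell+1}.
$$

So the following event $\mathcal B(s')$ occurs:

- the parameter reaches $s_-$, and $B(c,R_\ell)$ is $2j_\ell$-flat;
- some $x\in S_{j_\ell}(R_{\ell+1})\cap B(c,R_\ell/2)$ satisfies $\|H(x)-y(s')\|\le R_{\ell+1}$.

Fix $s'$, and condition on all randomness except $\zeta_{\ell,i}$, including the proposal vectors and the seeds of $\hat H$. The path on $[0,s_-]$ does not involve $\zeta_{\ell,i}$. Hence the conditioning determines whether the first item holds and, if it does, determines $c$.

The interpolation weight of $\zeta_{\ell,i}$ at $s'$ lies in $[1/2,1]$. So $y(s')=y_0+r\xi$, where $\xi$ is a truncated Gaussian, $y_0$ is fixed, and

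$$
P^{-4}R_\ell\le\frac{r_\ell}{8\sqrt m}\le r\le R_\ell,\qquad
\|y_0-H(c)\|\le r_\ell+2Pr_\ell+3\tau\le R_\ell .
$$

The density of a truncated Gaussian is at most twice the Gaussian density. Theorem 4.3 gives

$$
\Pr[\mathcal B(s')]\le2P^{50k-4j_\ell}\le2P^{-200J}.
$$

There are at most $P^{150J}$ values of $s'$ for each $\ell$. Therefore

$$
\Pr[\mathcal E_J]\ge1-P^{-18}-2JP^{-50J}\ge0.99 .
$$

**Step 3: the number of iterations.** Call a proposal *good* if it is made from a state where $B(x,R_{J+1})$ is $j_J$-flat. Since $4\sqrt d\,\eta\le R_{J+1}$, Lemma A.1 shows that each good proposal is accepted with conditional probability at least $P^{-j_J-1}$. By the bound on accepted proposals in Step 1, the expected number of good proposals is at most

$$
P^{j_J+1}P^{150J+3}=P^{50k+200J+4}\le T/P^6 .
$$

So with probability at least $0.99$ there are at most $T/2$ of them. On $\mathcal E_J$ every proposal is good, and there are fewer than $T/2$ increments. With probability at least $0.98$, the parameter therefore reaches $a$ within $T$ iterations. ∎

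## Appendix C. Proofs of Theorems 5.3 and 5.4

We first remove the normalization and account for noise.

**Lemma C.1.** Let $R\le L/\rho$, $P=\lceil100d\kappa\rceil$ and $a=LR/P^3$. Suppose that $\|y^*-H(x)\|\le a$. There is a procedure $\mathrm{Move}(x,R,y^*)$ of cost

$$
P^{O(k+\log d)}\big(1+\sigma_h^2/(LR)^2\big)\log^2(2/p)
$$

that returns a point or reports failure. With probability at least $1-p$, both of the following hold.

1. Any returned point $x'$ lies in $B(x,R)$ and satisfies $\|H(x')-y^*\|\le0.03a$.
2. If $H$ is $\sigma$-regular on $B(x,R)$, a point is returned.

*Proof.* The map $z\mapsto H(x+Rz)/(LR)$ satisfies (3), with regularity parameter $1/\kappa$. Run Algorithm 1 on it, with each estimate averaging more than $100(T+1)m\sigma_h^2/(LR\nu)^2$ samples.

By Chebyshev's inequality, all estimates are within $\nu$ with probability at least $0.99$. Replacing the inaccurate ones by exact values defines a $\nu$-accurate estimator, which produces the same run on that event. So in the regular case, a run achieves the conclusion of Theorem 5.2 with probability at least $0.97$.

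Perform $n=\lceil\log_2(2/p)\rceil$ independent runs. At each output, estimate $H$ within $a/100$, with failure probability $p/(2n)$, by a coordinatewise median of means. Return the first output that lies in $B(x,R)$ and whose estimate is within $a/50$ of $y^*$. If there is none, report failure. ∎

In the two proofs below, the failure probability $p$ is divided equally among the calls and estimates. We argue on the event that all their guarantees hold.

### Proof of Theorem 5.3

Put $D_0=D$. While $D_n>\epsilon$, set

$$
R^{(n)}=\min\Big\{\frac L\rho,\ \frac{D_n}{4\sqrt m\,L}\Big\},\qquad
a_n=\frac{LR^{(n)}}{P^3},\qquad D_{n+1}=D_n-\frac{a_n}4 .
$$

We maintain $\|H(x_n)\|\le D_n$. Compute an estimate $u$ of $H(x_n)$ with error at most $a_n/100$. If $\|u\|\le D_n-a_n/2$, keep $x_{n+1}=x_n$.

Otherwise $\|H(x_n)\|\ge D_n/2$. Then $H$ does not vanish on $B(x_n,R^{(n)})$, so it is regular there. Call Move with target $y^*=u-\frac{a_n}2u/\|u\|$. It returns $x_{n+1}$ with

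$$
\|H(x_{n+1})\|\le D_n+0.01a_n-0.5a_n+0.03a_n\le D_{n+1}.
$$

Each stage reduces $D_n$ by $\min\{L^2/(4\rho P^3),\ D_n/(16\sqrt mP^3)\}$, so there are $O(P^4N)$ stages. Also $LR^{(n)}\ge\epsilon/(4\sqrt m)$ in every stage. Lemma C.1 gives the stated cost.

For later use, the total distance traveled is at most $\sum_nR^{(n)}\le4P^3D/L$. ∎

### Proof of Theorem 5.4

We may take $L=\rho=D=\Lambda$ and $\sigma=1/\Lambda$. Let $\tilde H=(F,H)$ and $\tilde\sigma=\epsilon\sigma/(4L)$.

**Loss of rank implies stationarity.** Suppose that $\tilde H$ does not have full rank $\tilde\sigma$ at $\bar x$. Then some unit vector $(\lambda_0,\lambda)$ and some subgradients at $\bar x$ satisfy

$$
\Big\|\lambda_0g_0+\sum_i\lambda_ig_i\Big\|<\tilde\sigma .
$$

If $|\lambda_0|<\sigma/(4L)$, then (2) bounds the left side below by $\frac34\sigma-\frac14\sigma>\tilde\sigma$. So $|\lambda_0|\ge\sigma/(4L)$. Dividing by $\lambda_0$ shows that $\bar x$ satisfies the stationarity condition of Definition 3.3.

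If $m=d$, this applies at every point, and Theorem 5.3 finishes the proof. Assume now that $m<d$.

**Descent.** We use Move for the map $\tilde H$, with regularity parameter $\tilde\sigma$ and radius $R=\epsilon/(2\sqrt m\,L)$. Let $a$ be the corresponding quantity in Lemma C.1, so that $1/a=(d\Lambda/\epsilon)^{O(1)}$.

First use Theorem 5.3 to reach $\|H(x)\|\le a/20$. By the distance bound above, this raises $F$ by at most $(d\Lambda)^{O(1)}$.

Now repeat the following. Estimate $F(x)$ by $\hat F$ within $a/100$, and call Move with target $(\hat F-a/2,\,0)$. This target is within $a$ of $\tilde H(x)$. A returned point $x'$ satisfies

$$
\|H(x')\|\le a/20,\qquad F(x')\le F(x)-0.4a .
$$

Since $F\ge F(x_0)-\Delta$ at all these points, Move reports failure within $(d\Lambda/\epsilon)^{O(1)}$ calls. Output the current point $x$.

At that moment, $\tilde H$ is not $\tilde\sigma$-regular on $B(x,R)$. By Lemma 4.4, it fails to have full rank $\tilde\sigma$ at some $\bar x\in B(x,R)$. Moreover $R\le\epsilon$ and $\|H(\bar x)\|\le a/20+\epsilon/2\le\epsilon$. So $x$ is a nearly $\epsilon$-KKT solution. Lemma C.1 gives the cost. ∎

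## Appendix D. Proof of Theorem 5.5

Both parts follow from one construction.

**Lemma D.1.** There is an absolute constant $c_0>0$ with the following property. Let $q\ge3$ and $0<\mu\le c_0$. Consider a randomized algorithm that makes $Q\le(c_0/\mu)^{(q-2)/6}$ local queries. Then there are convex, 1-Lipschitz, $C^\infty$ functions $g_1,g_2$ on $\mathbb R^{q+1}$, both vanishing at $0$, such that:

1. $\|\nabla g_1-\nabla g_2\|\ge\mu$ everywhere;
2. with probability at least $2/3$, the output $x$ satisfies $g_1(x)-g_2(x)\ge-1/10$.

*Proof.* Put $\theta=(30\mu)^{1/3}$ and $N=2Q+4$. By taking $c_0$ small, we may assume $\theta\le10^{-3}$.

**Step 1: a random channel.** Let $v_1,\dots,v_N$ be independent and uniform in the ball of radius $1/100$ in $\mathbb R^q$. Put $v_0=0$, and $v_i=v_N$ for $i>N$. With $\chi(s)=3s^2-2s^3$, define $v(t)=0$ for $t\le1$ and

$$
v(t)=v_i+\chi(2^{-i}t-1)(v_{i+1}-v_i)\qquad(2^i\le t\le2^{i+1},\ i\ge0).
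$$

The curve $\gamma(t)=tv(t)$ is $C^{1,1}$. Differentiating gives $\|tv'\|\le0.06$, $\|t^2v''\|\le0.48$ and $\|\gamma'\|\le0.07$. It also gives $\|\gamma''\|\le0.3\cdot2^{-i}$ on $[2^i,2^{i+1}]$.

For $x=(t,z)\in\mathbb R\times\mathbb R^q$, set

$$
f_0(x)=\|x\|,\qquad f_1(x)=\theta^{-1}\|z-\gamma(t)\|-2t-1,\qquad f=\min\{f_0,f_1\}.
$$

All three functions are $(2/\theta)$-Lipschitz. A tilde will denote convolution with a fixed smooth probability density supported in $B(0,\theta^3)$.

**Step 2: $\|\nabla\tilde f\|\ge1/3$ everywhere.** Fix $\bar x=(\bar t,\bar z)$ and let $B=B(\bar x,\theta^3)$.

If $f_1<f_0$ throughout $B$, the derivative of $f$ along $(1,\gamma'(\bar t))$ is at most $\theta^2-2$ on $B$. Averaging gives the claim.

Otherwise $f_1\ge f_0\ge0$ somewhere in $B$. Since $f_1(0)=-1$, this forces $\|\bar x\|\ge\theta/3$. By Lipschitz continuity, it also gives $f_1+1\ge f_0$ on all of $B$.

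Consider the vector field $X(x)=x+(0,t^2v'(t))$. It is 2-Lipschitz and satisfies $\|X(x)-x\|\le0.06\|x\|$. Along $X$, the derivative of $z-\gamma(t)$ is $z-\gamma(t)$ itself. So on $B$ the derivative of $f_1$ along $X$ is $f_1+1\ge\|x\|$, and that of $f_0$ is at least $0.94\|x\|$. For almost every $x\in B$,

$$
\langle\nabla f(x),X(\bar x)\rangle\ge0.94\|x\|-4\theta^2\ge\|\bar x\|/2 .
$$

Averaging and using $\|X(\bar x)\|\le1.06\|\bar x\|$ gives the claim.

**Step 3: local convexification.** Cover the real line by

$$
I_0=(-\infty,4),\qquad I_i=(2^i,2^{i+2})\quad(1\le i<N),\qquad I_N=(2^N,\infty).
$$

Let $\gamma_i$ be the $C^1$ curve that equals $\gamma$ on $I_i$ and is affine on each side of $I_i$. Define $f_{1,i}$ as $f_1$ with $\gamma_i$ in place of $\gamma$. Let $w_i(t)$ be the $C^{1,1}$ function that vanishes for $t\le1$ and satisfies $w_i''=\theta^{-1}\|\gamma_i''\|$. It is convex and $(1/\theta)$-Lipschitz.

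For every unit vector $n$, the function $\theta^{-1}\langle n,z-\gamma_i(t)\rangle+w_i(t)$ is convex. Taking the supremum over $n$ shows that $f_{1,i}+w_i$ is convex.

Let $c_i$ be $\max\{f_0,f_{1,i}\}+w_i$ minus its value at $0$. Then $c_i$ is convex and $M$-Lipschitz, where $M=3/\theta$. On the slab $\{t\in I_i\}$, the function $f+c_i$ equals $f_0+f_{1,i}+w_i$ up to a constant, so it is convex there.

**Step 4: gluing.** Write $\hat x=x/\|x\|$ and $\omega(v)=(1,v)/\|(1,v)\|$. The map $\omega$ is 1-Lipschitz. For $1\le i\le N$, let

$$
U_i=\omega\big([v_i,v_{i+1}]\cup[v_{i+1},v_{i+2}]\big),\qquad e_i(x)=\operatorname{dist}(\hat x,U_i)/\theta .
$$

If $f_1(x)\le f_0(x)$ and $t\ge1$, then $\|z-\gamma(t)\|\le\theta(\|x\|+3t)$, which implies $\|z/t-v(t)\|\le5\theta$. Thus, for $i\ge1$,

$$
f_1(x)\le f_0(x)\ \text{ and }\ t\in I_i\quad\Longrightarrow\quad e_i(x)\le5. \tag{12}
$$

Define the convex functions

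$$
\psi_*(x)=M(\theta^{-2}-18)\|x\|,\qquad
\psi_i(x)=M\theta^{-2}\max_{u\in U_i}\langle u,x\rangle+c_i(x)-M .
$$

For $x\ne0$, their difference is

$$
\psi_i(x)-\psi_*(x)=M\|x\|\big(18-e_i(x)^2/2\big)+c_i(x)-M,\qquad |c_i(x)|\le M\|x\|.
$$

Consequently,

$$
\psi_i<\psi_*\ \text{ if }e_i\ge7\text{ or }\|x\|\le\tfrac1{20},\qquad
\psi_i>\psi_*\ \text{ if }e_i\le5\text{ and }\|x\|\ge1. \tag{13}
$$

Set

$$
G_2=c_0^{\rm loc}+\sum_{r=0}^2\max\Big\{\psi_*,\ \max_{1\le i\le N,\ i\equiv r\ (\mathrm{mod}\ 3)}\psi_i\Big\},\qquad G_1=f+G_2,
$$

where $c_0^{\rm loc}$ denotes the function $c_i$ of Step 3 for $i=0$. Both $G_1$ and $G_2$ are $10\theta^{-3}$-Lipschitz, and $G_2$ is convex.

Let $\mathcal S$ be the event that $\operatorname{dist}(U_i,U_{i'})\ge12\theta$ whenever $|i-i'|\ge3$. On $\mathcal S$, the function $G_1$ is convex near every point $x$, and hence convex. There are three cases.

- If $f_1(x)>f_0(x)$, then $f=f_0$ near $x$.
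- If $t\in I_0$, then $f+c_0^{\rm loc}$ is convex near $x$.
- Otherwise (12) applies for some $i\ge1$. On $\mathcal S$, every other index $i'$ in the residue class of $i$ has $e_{i'}(x)\ge7$. By (13), the maximum for that class equals $\psi_i$ near $x$, and $f+\psi_i$ is convex there.

**Step 5: the arcs are hard to hit.** For a fixed interpolation parameter, the corresponding point of $[v_i,v_{i+1}]$ gives weight at least $1/2$ to one of the uniform vectors. Also, $\omega$ contracts distances on the ball of radius $1/100$ by at most a factor two. So the image of this point is within $14\theta$ of a fixed unit vector with probability at most $(C_1\theta)^q$, for an absolute constant $C_1$.

A fixed grid of $O(1/\theta)$ parameters gives a $\theta$-net of each $U_i$. Moreover, $U_i$ and $U_{i'}$ are independent when $|i-i'|\ge3$. Hence, for an absolute constant $C$, the number $\pi=(C\theta)^{q-2}$ bounds each of the following:

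- the probability that $e_i(x)<8$, for any fixed $x\neq0$;
- the probability that $\operatorname{dist}(U_i,U_{i'})<12\theta$, when $|i-i'|\ge3$.

Since $N\le6(c_0/\mu)^{(q-2)/6}$, we have $N^2\pi\le36(30C^3c_0)^{(q-2)/3}\le1/10$ when $c_0$ is small. In particular, $\Pr[\mathcal S]\ge0.9$.

**Step 6: each query reveals at most two more of the $v_i$.** For $0\le l<N$, call $x$ *$l$-blind* if $\|x\|\le1/30$, or if $e_i(x)\ge8$ for all $i>l$.

If $x$ is $l$-blind, every point of $B(x,2\theta^3)$ has norm at most $1/20$ or has $e_i\ge7$ for all $i>l$. By (13), the pieces $\psi_i$ with $i>l$ are inactive on this ball. By (12), $f=f_0$ at its points with $t\ge2^{l+2}$.

Define $G_1^{(l)},G_2^{(l)}$ by deleting the pieces with $i>l$ and replacing $f$ by $f_0$ on $\{t\ge2^{l+2}\}$. These functions depend only on $v_1,\dots,v_{l+2}$. Their mollifications agree with $\tilde G_1,\tilde G_2$ near every $l$-blind point.

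Take any algorithm that queries $\tilde G_1,\tilde G_2$, and treat its output as query number $Q+1$. Simulate it by answering the $n$-th query with the mollified $G_1^{(2n-2)},G_2^{(2n-2)}$. The $n$-th simulated query depends only on the algorithm's coins and on $v_1,\dots,v_{2n-2}$. It is therefore independent of each $U_i$ with $i>2n-2$, and it is $(2n-2)$-blind except with probability $N\pi$.

With probability at least $1-N^2\pi\ge0.9$, all simulated queries are blind. The real run then coincides with the simulation, and its output $x$ is $2Q$-blind. Hence

$$
\tilde f(x)\ge-2\cdot2^{2Q+2}-1\ge-2^N .
$$

Conditioned on $\mathcal S$, this has probability at least $2/3$. So it has probability at least $2/3$ for some fixed realization of the $v_i$ in $\mathcal S$.

**Step 7: rescaling.** For $i=1,2$, put

$$
g_i(x)=\frac{\theta^3}{10\cdot2^N}\big(\tilde G_i(2^Nx)-\tilde G_i(0)\big).
$$

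The constants $\tilde G_i(0)$ do not depend on the random vectors. So an algorithm that queries $g_1,g_2$ is, after rescaling, one that queries $\tilde G_1,\tilde G_2$.

Step 2 gives $\|\nabla g_1-\nabla g_2\|\ge\theta^3/30=\mu$. Since $\tilde f(0)\le0$, Step 6 gives $g_1-g_2\ge-\theta^3/10$ at the output with probability at least $2/3$. ∎

### Completion of the proof

Add a scalar variable $s$, and let $\phi_i(x,s)=(g_i(x)+s)/\sqrt2$. These functions are convex and 1-Lipschitz. We claim that for every unit vector $(\lambda_1,\lambda_2)$,

$$
\|\lambda_1\nabla\phi_1+\lambda_2\nabla\phi_2\|\ge\mu/6. \tag{14}
$$

If $|\lambda_1+\lambda_2|\ge\mu/4$, the $s$-component gives (14). Otherwise $|\lambda_1-\lambda_2|\ge1$, and

$$
\lambda_1\nabla g_1+\lambda_2\nabla g_2
=\tfrac{\lambda_1-\lambda_2}2\nabla(g_1-g_2)+\tfrac{\lambda_1+\lambda_2}2\nabla(g_1+g_2)
$$

has norm at least $\mu/2-\mu/4$. This gives (14) again.

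**(a)** Take $q=k$ and $\mu=6/\kappa$, and set

$$
h_1=\phi_1+1/\sqrt2,\qquad h_2=\phi_2-1/\sqrt2 .
$$

Add $m-2$ new variables, each constrained to equal zero. There are then $k+m=d$ variables. By (14), $H$ has full rank $1/\kappa$ everywhere, and $\|H(0)\|=1$. By Lemma D.1, with probability at least $2/3$ the output satisfies

$$
\|H\|\ge\frac{|h_1-h_2|}{\sqrt2}=\frac{|g_1-g_2+2|}2\ge0.9 .
$$

**(b)** Take $q=k-1$ and $\mu=7\epsilon$, and set

$$
F=\max\{\phi_1,\ \phi_2-1/\sqrt2\},\qquad h_1=\phi_2 .
$$

Add $m-1$ new variables, each constrained to equal zero. Then $H$ has full rank $1/\sqrt2$ and $H(0)=0$. Also $F(0)=0$, and $F\ge-1$ wherever $\|H\|\le\epsilon$. Local queries to this instance can be answered from local queries to $g_1,g_2$.

By Lemma D.1, with probability at least $2/3$ we have $g_1-g_2>-1$ throughout the closed $\epsilon$-ball around the output. Near each point of that ball $F=\phi_1$. So (14) bounds the stationarity residual below by $\mu/6>\epsilon$, for every choice of multipliers. The output is therefore not a nearly $\epsilon$-KKT solution.

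Both parts hold with $c=c_0/7$. ∎
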